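# The Price of Dropping Linear Independence: Sharp Bounds for El-Alem's Trust-Region Algorithm and Its Stopping Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Alem's trust-region algorithm for equality constrained optimization stops when $\|Z^T\nabla f\|+\|\nabla C\,C\|\le\varepsilon$. The worst-case number of evaluations needed to pass this test is determined up to constant factors. The result covers randomized methods and problems of unrestricted dimension with a bounded objective and bounded derivatives of orders $1,\dots,p+1$. It gives the dependence on $\varepsilon$, on the initial infeasibility, and on a lower bound $\sigma\ge0$ for the singular values of $\nabla C$. For $p=1$ and initial infeasibility at most one, the cost has order
$$(\sigma+\varepsilon^2)^{-2}+\varepsilon^{-2}(\sigma+\sqrt\varepsilon)^{-1},$$
which is $\varepsilon^{-4}$ when linear independence is not assumed. An example in two variables shows that the algorithm itself need not pass the test at all, contrary to its published convergence theorem. After one rule is changed, the algorithm attains the optimal order $\varepsilon^{-4}$ under the original assumptions.

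**Key Words.** Equality constrained optimization, trust regions, linear independence, evaluation complexity, lower bounds.

## 1 Introduction

We study the problem
$$\text{(EQ)}\qquad \min f(x)\quad\text{s.t.}\quad C(x)=0,$$
where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are smooth. Let $\nabla C=[\nabla C_1,\dots,\nabla C_m]$, and let the columns of $Z$ be an orthonormal basis for the null space of $\nabla C^T$. El-Alem (Ref. 1) combined the steps of Byrd and Omojokun (Ref. 2) with the stopping test
$$\|Z(x)^T\nabla f(x)\|+\|\nabla C(x)C(x)\|\le\varepsilon. \tag{1}$$
His main result, Theorem 5.8, asserts that the algorithm meets (1) after finitely many iterations, whatever the rank of $\nabla C$.

When $\nabla C$ has uniformly full rank, $O(\varepsilon^{-2})$ evaluations suffice (see, for example, Ref. 3; see also Ref. 4 for penalty methods). Without that assumption, most later theories accept an infeasible stationary point of $\|C\|$ with no condition on $f$ (Refs. 5–8). Test (1) is more demanding, because it asks for a small reduced gradient at such points too.

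The closest upper bound that we know is due to Cao, Jiang, Yazdandoost Hamedani, and Mokhtari (Ref. 9). Their method for simple bilevel problems, applied with lower-level objective $\|C\|^2/2$, passes (1) in $O(\varepsilon^{-4})$ iterations. Lower bounds are available for unconstrained minimization (Ref. 10) and for nonlinear systems without an objective (Ref. 11). The bound of Ref. 10 gives order $\varepsilon^{-2}$ for (1), and we know of no stronger published bound for this test.

Our aim is to find out how much (1) costs, and how much of the cost is saved by linear independence. Suppose that $|f|$ and the derivatives of $f$ and $C$ of orders $1,\dots,p+1$ are bounded by one. Suppose also that $\|C(x_0)\|\le\kappa\le1$, and that $\|\nabla C(x)\lambda\|\ge\sigma\|\lambda\|$ for all $x$ and $\lambda$, where $0\le\sigma\le1/2$. Theorem 5.7 shows that, for $\varepsilon\le1/8$ and unrestricted dimension, the optimal number of evaluations has order
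$$\frac{\kappa^{1+q}}{(\kappa\sigma+\varepsilon^2)^{q}}+\frac1{\varepsilon^{q}(\sigma+\sqrt\varepsilon)^{1/p}},\qquad q=\frac{p+1}{p}. \tag{2}$$
For $p=1$ and $\kappa=1$, there are four regimes.

| Range of $\sigma$ | Order of the cost |
|---|---|
| $\varepsilon^{1/2}\le\sigma\le 1/2$ | $\varepsilon^{-2}\sigma^{-1}$ |
| $\varepsilon^{5/4}\le\sigma\le\varepsilon^{1/2}$ | $\varepsilon^{-5/2}$ |
| $\varepsilon^{2}\le\sigma\le\varepsilon^{5/4}$ | $\sigma^{-2}$ |
| $0\le\sigma\le\varepsilon^{2}$ | $\varepsilon^{-4}$ |

Either term of (1) alone can be made small in $O(\varepsilon^{-2})$ evaluations by gradient descent. Without linear independence, making both small costs the square of this.

We also determine what the algorithm of Ref. 1 achieves. Its Theorem 5.8 and Lemma 5.5 are false for every choice of the parameters (Theorem 4.2). Asymptotically, the algorithm can be relied on to reduce $\|Z^T\nabla f\|$ only to $\tau\|\nabla f\|$, where $\tau$ is the share of the trust region given to the normal step (Theorem 4.3). A small modification terminates in $O(\varepsilon^{-4})$ iterations (Theorem 4.4).

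Vector norms are Euclidean, and derivatives $D^j$ carry the induced multilinear norm. A subscript $k$ denotes evaluation at $x_k$. We write
$$\psi_k=\|Z_k^T\nabla f_k\|,\qquad \varphi_k=\|\nabla C_kC_k\|,\qquad \bar\tau=\sqrt{1-\tau^2}.$$

Section 2 recalls the algorithm, and Section 3 lists the assumptions. Section 4 treats the convergence of the algorithm. Section 5, which can be read independently of Section 4, proves (2). Section 6 closes with some remarks.

## 2 Description of the Algorithm

The parameters satisfy $0<\tau<1$, $b>0$, $\rho>0$, $0<\alpha_1<1<\alpha_2$, $0<\eta_1<\eta_2<1$, and $0<\Delta_{\min}\le\Delta_0\le\Delta_{\max}$. The algorithm stops at the first iterate that satisfies (1). At any other iterate $x_k$, it proceeds as follows.

### 2.1 Computing a Trial Step

Given a radius $\Delta$, set
$$\bar\Delta=\min\{\tau\Delta,\;b\varphi_k\}. \tag{3}$$
The normal step $s^n$ is the least-norm minimizer of $\|C_k+\nabla C_k^Ts\|$ over $\|s\|\le\bar\Delta$. Given a symmetric matrix $H_k$, let
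$$\mu(s)=\nabla f_k^Ts+\tfrac12s^TH_ks .$$
The trial step is $s=s^n+Z_ku$, where $u$ minimizes $\mu(s^n+Z_ku)$ subject to $\|u\|^2\le\Delta^2-\|s^n\|^2$. As an exception, $u=0$ if $Z_k^T(\nabla f_k+H_ks^n)=0$. In all cases $\|s\|\le\Delta$.

### 2.2 Penalty Parameter

The merit function is $f+r\|C\|^2$, with $r=1$ initially. Put $V=\|C_k\|^2-\|C_k+\nabla C_k^Ts\|^2$. The predicted and actual reductions are
$$P=-\mu(s)+rV,\qquad A=f_k-f(x_k+s)+r\big(\|C_k\|^2-\|C(x_k+s)\|^2\big).$$
If $P\le rV/2$, then $r$ is first increased to
$$r=2\mu(s)/V+\rho. \tag{4}$$
Thus $P\ge rV/2$ whenever a step is tested. Our proofs apply whether an increase made at a rejected step is kept or discarded. We write $r_k$ and $A_k$ for the values at the accepted step.

### 2.3 Testing the Step and Updating the Radius

If $A<\eta_1P$, the step is rejected and a new one is computed with radius $\alpha_1\|s\|$. Otherwise $x_{k+1}=x_k+s$. The next radius is then $\max\{\Delta,\Delta_{\min}\}$ if $A<\eta_2P$, and $\min\{\Delta_{\max},\max\{\Delta_{\min},\alpha_2\Delta\}\}$ if $A\ge\eta_2P$.

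We call this method, which is Algorithm 3.1 of Ref. 1, the *original algorithm*.

### 2.4 A Modification

The *modified algorithm* differs in one rule:
$$\text{if }\varphi_k\le\varepsilon/2,\text{ use }\bar\Delta=0\text{ in place of (3).}$$
Omitting the normal step at some iterations is a familiar device in trust-funnel methods (Ref. 12).

## 3 Global Assumptions

Section 4 uses the assumptions of Ref. 1. All iterates and trial points lie in an open convex set $\Omega$, and the following hold.

- **(A1)** $f$ and $C$ are of class $\mathcal C^2$ on $\Omega$.
- **(A2)** $f$, $C$, and their first and second derivatives are bounded on $\Omega$.
- **(A3)** The sequence $\{H_k\}$ is bounded.

Section 5 uses a normalized version. For an integer $p\ge1$, the class $\mathcal P_p(\sigma,\kappa)$ consists of all triples $(f,C,x_0)$, with any $n$ and $m$, that satisfy the following.

- **(B1)** $f$ and $C$ are of class $\mathcal C^{p+1}$ on $\mathbb R^n$. Moreover, $|f|\le1$, $\|D^jf\|\le1$, and $\|D^jC\|\le1$ for $1\le j\le p+1$.
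- **(B2)** $\|C(x_0)\|\le\kappa$.
- **(B3)** $\|\nabla C(x)\lambda\|\ge\sigma\|\lambda\|$ for all $x$ and $\lambda$.

For $\sigma=0$, Assumption (B3) is void.

An *evaluation* at $x$ returns the values and all existing derivatives of $f$ and $C$ at $x$. A *method* knows $n,m,x_0,p,\varepsilon,\sigma,\kappa$. It chooses each evaluation point as a measurable function of a random seed and the earlier answers. These points may lie anywhere in $\mathbb R^n$.

Let $N_p(\varepsilon,\sigma,\kappa)$ be the least $N$ for which some method has the following property: on every member of $\mathcal P_p(\sigma,\kappa)$, with probability at least $1/2$, one of its first $N$ points satisfies (1).

## 4 Global Convergence Results

In this section, $c$ and $K$ denote positive constants that may change from line to line. They depend only on the parameters and the bounds in (A2)–(A3), and never on $\varepsilon$ or $k$. We begin with some standard estimates.

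**Lemma 4.1.** Assume (A1)–(A3). For both algorithms, with constants independent of $\Delta_{\min}$,
$$V\ge c\varphi_k\bar\Delta,\qquad \mu(s)\le K\|s^n\|-c\psi_k\min\{\Delta,\psi_k\}, \tag{5}$$
$$|A-P|\le Kr\|s\|^2,\qquad \sum_kA_k/r_k\le K. \tag{6}$$

*Proof.* If $\varphi_k>0$, take a step of length $l=\bar\Delta/(1+b\sup\|\nabla C\|^2)$ along $-\nabla C_kC_k$. It reduces the squared linearized residual by at least $2l\varphi_k-l^2\|\nabla C_k\|^2\ge l\varphi_k$. This gives the first estimate.

For the second, compare $Z_ku$ with the step of length $\min\{\bar\tau\Delta,\psi_k/(1+\|H_k\|)\}$ along $-Z_kZ_k^T\nabla f_k$. The terms of $\mu$ that involve $s^n$ contribute at most $K\|s^n\|$. In the exceptional case of Section 2.1, we have $\psi_k\le K\|s^n\|$, so the estimate holds there too.

The third estimate follows from Taylor's theorem and $r\ge1$. Finally, $r_k$ is nondecreasing. Hence the nonnegative quantity $(f_k-\inf_\Omega f)/r_k+\|C_k\|^2$ decreases by at least $A_k/r_k$ at iteration $k$. □

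If $V=0$ at an iterate that fails (1), then $s^n=0$ and $\psi_k>0$. Thus $P>0$ by (5), and the update (4) is not invoked.

The next theorem shows that the original algorithm can fail. In the example, each normal step raises $f$ by more than the tangential step lowers it. The penalty parameter therefore keeps growing, and this keeps the steps short.

**Theorem 4.2.** Fix any parameters as in Section 2, any $B\ge0$, and any $\beta\in(0,\tau)$. There are a problem with $n=2$, $m=1$, linear $f$, and quadratic $C$, and a nonempty open set of starting points, with the following property. For any $\varepsilon<1$ and any matrices with $\|H_k\|\le B$, the original algorithm generates an infinite sequence for which (A1)–(A3) hold. This sequence converges to an infeasible point, $r_k\to\infty$, and
$$\|Z_k^T\nabla f_k\|\ge\beta\|\nabla f_k\|\ge1\qquad\text{for all }k.$$

*Proof.* Choose $\beta'\in(\beta,\tau)$, and set
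$$v=(\tau,\bar\tau)^T,\qquad g=\big(-\sqrt{1-\beta'^2},\,\beta'\big)^T,\qquad \Gamma=-g^Tv>0,\qquad\omega=1+\eta_1 .$$
Define the positive definite matrix $Q$ by
$$x^TQx=\big[x_1^2+\omega(\tau x_2-\bar\tau x_1)^2\big]/\tau .$$
Then $Qv=e_1$ and $\det Q=\omega$. Let $J$ be the rotation with $Je_1=v$. Since $JQv=v$, the eigenvalues of $JQ$ are $1$ and $\omega$. Let $v'$ be a unit eigenvector for $\omega$. For small $\delta>0$, consider
$$f(x)=\delta^{-2}g^Tx,\qquad C(x)=\delta^{-1}+\tfrac12x^TQx,$$
$$\mathcal K=\{\xi v+\xi'v':\ 0<\xi<1,\ |\xi'|<\delta\xi\}.$$
The starting points are those of $\mathcal K$ with $\xi>1/2$. We show by induction that the iterates stay in $\mathcal K$ and that $\xi$ decreases. Constants in $O(\cdot)$ are independent of $\delta$ and $k$.

*The trial steps.* At $x\in\mathcal K$, the constraint gradient is $a=Qx=\xi(e_1+O(\delta))$. Let $\nu=a/\|a\|$, and let $t=e_2+O(\delta)$ be its rotation through a right angle. Since $C\ge1/\delta$, we have $s^n=-\bar\Delta\nu$. Throughout the trust region, the derivative of $\mu$ along $t$ is $\delta^{-2}(\beta'+O(\delta))>0$. Hence
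$$s=-\bar\Delta\nu-\sqrt{\Delta^2-\bar\Delta^2}\;t,\qquad\|s\|=\Delta .$$
The step $s'=-(\bar\Delta/\tau)J\nu=s^n-(\bar\tau/\tau)\bar\Delta t$ is admissible in the tangential subproblem. Therefore
$$V=2\delta^{-1}\xi\bar\Delta\,(1+O(\delta)),\qquad \mu(s)\le\mu(s')=\delta^{-2}\Gamma(\bar\Delta/\tau)(1+O(\delta)). \tag{7}$$

Introduce the scaled quantities
$$h=\Delta/\|a\|,\qquad R=2\delta\tau\xi r/\Gamma .$$
The initial value $r=1$ gives $R=O(\delta)$. By (7), any value produced by (4) gives $R\le2+O(\delta)$. Since $\xi$ has decreased so far, $R\le2+O(\delta)$ at every trial. Put
$$h_1=\max\Big\{4\Delta_{\max},\ \frac{2}{\lambda_{\min}(Q)}\Big(1+\frac4{\eta_1\Gamma}\Big)\Big\}.$$

*Trials with $h\le h_1$.* For $\delta\le b/h_1$, we have $\bar\Delta=\tau\Delta$. Thus
$$s=s'=-hJQx=-\Delta(v+O(\delta)).$$
Now (7) and $P\ge rV/2$ give $R\ge2-O(\delta)$, so $R=2+O(\delta)$. Using $v^TQv=\tau$, we find
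$$\frac{\delta^2P}{\Gamma\Delta}=R-1+O(\delta),\qquad \frac{\delta^2A}{\Gamma\Delta}=R\Big(1-\frac h2\Big)-1+O(\delta).$$
Hence $A/P=1-h+O(\delta)$. For small $\delta$, the trial is accepted if $h\le(1-\eta_1)/2$. It is rejected if $h\ge1/\omega$, because $1/\omega>1-\eta_1$. An accepted trial maps $(\xi,\xi')$ to
$$\big((1-h)\xi,\ (1-\omega h)\xi'\big),$$
which again represents a point of $\mathcal K$. Since $1-h>\eta_1/2$, all trials at the next iterate have $R\ge\eta_1/2$.

*Trials with $h>h_1$.* We have $\|a\|\ge\xi/2$, so no such trial occurs at $x_0$. At a later iterate, $R\ge\eta_1/2$ gives
$$r\,[C(x)+C(x+s)]\,\|a\|\ge\delta^{-2}\eta_1\Gamma/4 .$$
Also,
$$C(x)-C(x+s)\le\Delta\|a\|\big(1-\tfrac12\lambda_{\min}(Q)h\big)<-\frac{4\Delta\|a\|}{\eta_1\Gamma}.$$
The penalty term thus increases by more than $\delta^{-2}\Delta$, while $f$ decreases by at most $\delta^{-2}\Delta$. So $A<0$, and the trial is rejected.

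This completes the induction, and shows that each iteration ends after finitely many trials. Every accepted trial has $h\ge\frac12\min\{\Delta_{\min},\alpha_1(1-\eta_1)\}$. Hence $\xi\to0$ and $x_k\to0$, and $R=2+O(\delta)$ forces $r_k\to\infty$. Moreover, $\psi_k=\delta^{-2}(\beta'+O(\delta))$ and $\|\nabla f_k\|=\delta^{-2}$, which gives the stated inequalities. For $\Omega$, take the open ball of radius $2+\Delta_{\max}$ about the origin. □

The matrix $Q$ does not depend on $B$. The theorem therefore covers exact Hessians of the Lagrangian with multipliers bounded by $\Delta_{\max}$, as proposed in Ref. 1. The problem can be made feasible by changing $C$ outside $\Omega$.

Theorem 4.2 contradicts Lemma 5.5 of Ref. 1, which bounds $r_k$, as well as Theorem 5.8. The proof of that lemma adapts an argument of Ref. 13 by substituting $\|\nabla C_kC_k\|$ for $\|C_k\|$. However, $A-P$ contains a term of order $r\|C_k\|\|s\|^2$, in which this substitution is not valid.

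The next theorem shows what remains true, and that the range $\beta<\tau$ cannot be extended beyond $\tau$.

**Theorem 4.3.** Assume (A1)–(A3). If the original algorithm generates infinitely many iterates, then
$$\|\nabla C_kC_k\|\to0,\qquad \liminf_{k\to\infty}\big(\|Z_k^T\nabla f_k\|-\tau\|\nabla f_k\|\big)\le0 .$$

*Proof.* By (5), $P\ge rV/2\ge cr\varphi_k\min\{\Delta,\varphi_k\}$. By (6), a rejected step satisfies $(1-\eta_1)P<Kr\|s\|^2$, and hence $\|s\|\ge c\varphi_k$. Each iteration starts with $\Delta\ge\Delta_{\min}$, and $\varphi_k$ is bounded. So the accepted radius is at least $c\varphi_k$, and $A_k/r_k\ge c\varphi_k^2$. Now (6) gives $\varphi_k\to0$.

Suppose that (4) is invoked at iteration $k$. We claim that
$$\psi_k\le\tau\|\nabla f_k\|+K\varphi_k .$$
This is clear if $\psi_k=0$, and in the exceptional case of Section 2.1. Otherwise, let $t=Z_kZ_k^T\nabla f_k/\psi_k$ and $s'=s^n-(\bar\tau/\tau)\|s^n\|t$. The update requires $\mu(s)>0$, and $s'$ is admissible. Thus
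$$0<\mu(s')\le\|s^n\|\Big(\sqrt{\|\nabla f_k\|^2-\psi_k^2}-\bar\tau\psi_k/\tau+K\varphi_k\Big).$$
It follows that
$$\psi_k=\tau^2\psi_k+\bar\tau^2\psi_k\le\tau\Big(\tau\psi_k+\bar\tau\sqrt{\|\nabla f_k\|^2-\psi_k^2}\Big)+K\varphi_k ,$$
and the Cauchy–Schwarz inequality proves the claim. This settles the case in which (4) is invoked at infinitely many iterations.

In the other case, $r$ is eventually constant. Suppose that $\psi_k\ge\psi_*>0$ for all large $k$. Then
$$P\ge c\psi_*\min\{\Delta,\psi_*\}-K\varphi_k .$$
Fix a sufficiently small $\Delta_*\in(0,\min\{\Delta_{\min},\psi_*\}]$. For large $k$, every trial with $\Delta\ge\alpha_1\Delta_*$ has $P\ge c\psi_*\alpha_1\Delta_*/2$. By (6), it is accepted if $\|s\|\le\Delta_*$. So the radius stays at or above $\alpha_1\Delta_*$, and $A_k$ is bounded away from zero. This contradicts (6). Hence $\liminf\psi_k=0$. □

We now show that the modification restores termination.

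**Theorem 4.4.** Assume (A1)–(A3), and let $0<\varepsilon<1$. The modified algorithm satisfies (1) after at most $K\varepsilon^{-4}$ accepted steps, where $K$ is independent of $\Delta_{\min}$. If $\Delta_{\min}\le\varepsilon^2$, the same holds for the total number of trial steps.

*Proof.* Consider an iterate that fails (1). If $\varphi_k\le\varepsilon/2$, then $s^n=0$ and $\psi_k>\varepsilon/2$, so $r$ is unchanged. If $\varphi_k>\varepsilon/2$, then (5) shows that any value produced by (4) is at most $K/\varphi_k+\rho$. Hence $1\le r\le K/\varepsilon$ throughout. In both cases, (5) gives
$$P\ge c\varepsilon\min\{\Delta,\varepsilon\}.$$

By (6), a rejected step has $\|s\|^2\ge c\varepsilon^2\min\{\|s\|,\varepsilon\}$, and so $\|s\|\ge c\varepsilon^2$. Every radius is therefore at least $c\varepsilon^2$. Consequently $A_k/r_k\ge c\varepsilon^4$, and (6) bounds the number of accepted steps.

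If $\Delta_{\min}\le\varepsilon^2$, an acceptance multiplies the radius by at most $K$. A rejection multiplies it by at most $\alpha_1$. The lower bound on the radius then limits the number of rejections to $K\varepsilon^{-4}$. □

## 5 Complexity Results

In this section, $q=(p+1)/p\in(1,2]$, and the constants $c$ and $K$ depend only on $p$. We assume throughout that
$$0<\varepsilon\le1/8,\qquad 0\le\sigma\le1/2,\qquad 0\le\kappa\le1. \tag{8}$$
We denote the two terms of (2) by $S_1$ and $S_2$, in that order.

### 5.1 Two Hard Functions

We start from the chain function of Carmon, Duchi, Hinder, and Sidford (Ref. 10). Hiding the links of a chain by randomization is a technique of Refs. 10 and 14. Ref. 10 handles distant evaluation points by adding a quadratic term, which makes the function unbounded and leaves it with a stationary point. We need one function that is bounded, and another whose gradient is nowhere small. We obtain them from a periodic construction and a perspective construction, respectively.

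Fix nondecreasing $\mathcal C^\infty$ functions $\Psi$ and $\Upsilon$ on $\mathbb R$ such that:

- $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$;
- $0\le\Upsilon\le4$, $\Upsilon'=1$ on $[-1,1]$, and $\Upsilon'=0$ outside $[-2,2]$.

For $z,w\in\mathbb R^T$, with $z_0=1$ and $w_0=0$, define
$$\chi(z,w)=\sum_{i=1}^T\Big\{\Psi(-z_{i-1})\Upsilon(-z_i)-\big[\Psi(z_{i-1})+\Psi(w_{i-1})\big]\Upsilon(z_i)\Big\}.$$
Call index $i$ *on* if $|z_i|\ge1$ or $w_i\ge1$. Call it *off* if $|z_i|<1/2$ and $w_i<1/2$. An index may be neither. The function $\chi$ has three properties.

**(P1)** Every $\partial\chi/\partial z_i$ is nonpositive. If $j$ is the first index that is not on, then $\partial\chi/\partial z_j\le-1$.

Indeed, each summand is nonincreasing in every $z_i$. In the $j$th summand, index $j-1$ is on and $\Upsilon'(\pm z_j)=1$.

**(P2)** If all indices $i\ge k$ are off at a point, then the summands with $i>k$ vanish near that point.

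**(P3)** We have $|\chi|\le8T$, $\|\nabla_z\chi\|\le K\sqrt T$, and $\|D_z^j\chi\|\le K$ for $2\le j\le p+1$.

For the last bound, note that each summand has bounded derivatives and involves only two consecutive coordinates of $z$. Apply the Cauchy–Schwarz inequality to two of the $j$ arguments of $D^j_z\chi$.

In both constructions, $z$ and $w$ are functions of a point $y$ and of random data $X_1,\dots,X_T$. The next lemma says that a method uncovers at most one link per evaluation.

**Lemma 5.1.** Let $F$ be a smooth random function determined by $X_1,\dots,X_T$. Suppose that the following hold for every $y$ and every $k\le T$.

(i) If all indices $i\ge k$ are off at $y$, then $F$ agrees near $y$ with a function $F_k$ determined by $X_1,\dots,X_k$.

(ii) Given $X_1,\dots,X_{k-1}$, each index $i\ge k$ fails to be off at $y$ with probability at most $1/(4T^2)$.

Then, for any method that evaluates $F$, with probability at least $3/4$, index $T$ is off at each of the first $T$ points.

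*Proof.* Fix the seed. Let $\tilde y_1,\dots,\tilde y_T$ be the points chosen when, for each $k$, the $k$th evaluation is answered using $F_k$. (If necessary, extend the method arbitrarily to inconsistent answers.) Then $\tilde y_k$ is determined by $X_1,\dots,X_{k-1}$.

By (ii) and a union bound, with probability at least $3/4$, index $i$ is off at $\tilde y_k$ for all $k\le i\le T$. On this event, (i) and induction on $k$ show that the $\tilde y_k$ are the points actually chosen for $F$. □

**Lemma 5.2.** There is a constant $\ell\ge1$, depending only on $p$, with the following property. For every $T\ge1$ there is a smooth random function $F$ on a Euclidean space such that
$$\|\nabla F\|\le\ell\sqrt T,\qquad\|D^jF\|\le\ell\quad(2\le j\le p+1),$$
and, for any method, with probability at least $3/4$, each of its first $T$ points satisfies
$$F(y)\ge F(0)-16T,\qquad\|\nabla F(y)\|\ge1/4 .$$
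In addition, either one of the following can be required:

(a) $|F(y)-F(0)|\le16T$ for all $y$;

(b) $\|\nabla F(y)\|\ge1/4$ for all $y$.

*Proof of (a).* Let $y=(y_{il})$ consist of $T$ blocks of length $d$. Let the phases $X_i=(X_{i1},\dots,X_{id})$ have independent entries, uniform on $[0,2\pi]$. With $a=1/(4T)$ and $\theta_{il}=y_{il}/a+X_{il}$, put
$$z_i=\frac a{\sqrt d}\sum_{l=1}^d\sin\theta_{il},\qquad w_i=-\frac2d\sum_{l=1}^d\cos2\theta_{il},\qquad F(y)=\chi(z,w).$$
Then (a) follows from (P3). The vectors $\nabla z_i$ lie in different blocks, and
$$\|\nabla z_i\|^2=\frac1d\sum_l\cos^2\theta_{il}=\frac12-\frac{w_i}4\le1. \tag{9}$$

For fixed $T$ and $j\le p+1$, the derivatives $D^jz$ with $j\ge2$ and $D^jw$ with $j\ge1$ are $O(d^{-1/2})$, uniformly in $y$ and the phases. All derivatives of $\chi$ of these orders are bounded. So, for large $d$, the chain rule gives
$$\big\|D^jF-D_z^j\chi\,[Dz\,\cdot,\dots,Dz\,\cdot]\big\|\le1/4,\qquad1\le j\le p+1 .$$
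With (P3), this yields the upper bounds on the derivatives.

Suppose that index $T$ is off at $y$, and let $j$ be the first index that is not on. Then $w_j<1$, so $\|\nabla z_j\|>1/2$ by (9). Hence (P1) gives $\|\nabla F(y)\|\ge1/2-1/4$.

It remains to apply Lemma 5.1. Condition (i) follows from (P2), with $F_k$ the sum of the first $k$ summands. At a fixed $y$, the pair $(z_i,w_i)$ depends only on $X_i$, with $\mathbb Ez_i^2=a^2/2$ and $\mathbb Ew_i^2=2/d$. By Chebyshev's inequality, index $i$ fails to be off with probability at most $2a^2+8/d$. This gives (ii) once $d\ge64T^2$.

*Proof of (b).* Take $w=0$, and define
$$\Theta(t)=\int_0^t\Psi(|t'|)\,dt',\qquad\bar\chi(z)=8T+\chi(z,0)-\Theta(z_T).$$
If every index is on, then $\partial\bar\chi/\partial z_T\le-1$. Together with (P1), this shows that $\|\nabla\bar\chi\|\ge1$ everywhere. The derivative bounds of (P3) hold for $\bar\chi$ as well. When index $T$ is off, $0\le\bar\chi\le16T$.

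Let $U=[X_1,\dots,X_T]$ be a uniformly random $d\times T$ matrix with orthonormal columns. For $R\ge1$, put
$$\varrho(y)=\sqrt{1+\|y\|^2/R^2},\qquad z=U^Ty/\varrho(y),\qquad F(y)=\varrho(y)\,\bar\chi(z).$$

To estimate the derivatives, let $\mathcal A$ be the algebra generated by the functions $\phi(z_i)$, where $\phi$ is smooth and $\phi'$ has compact support. Its members are bounded, and it is closed under $\partial_i$ and $z_i\partial_i$. It contains each $\partial_i\bar\chi$. It also contains $\bar\chi-z^T\nabla\bar\chi$, because $\Theta(t)-t\Theta'(t)$ has a compactly supported derivative.

These functions, evaluated at $v/\varrho$, are the first partial derivatives of $(v,\varrho)\mapsto\varrho\bar\chi(v/\varrho)$. By induction, each partial derivative of order $j\ge1$ has the form $\varrho^{1-j}\phi(v/\varrho)$ with $\phi\in\mathcal A$. It is therefore bounded on $\varrho\ge1$.

Next, $\|D^j\varrho\|\le K/R^j$ for $1\le j\le p+1$, independently of $d$. This is seen by restricting $\varrho$ to lines and polarizing. The chain rule now shows that, for $R$ large in terms of $T$ and $p$ only,
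$$\big\|D^jF(y)-\varrho^{1-j}D^j\bar\chi(z)[U^T\cdot,\dots,U^T\cdot]\big\|\le1/4,\qquad1\le j\le p+1 .$$
This gives (b) and the upper bounds on the derivatives. If index $T$ is off at $y$, then $F(y)\ge0\ge F(0)-16T$.

Condition (i) of Lemma 5.1 follows from (P2), since $\Theta$ vanishes on $[-1/2,1/2]$. Given $X_1,\dots,X_{k-1}$, each $X_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension $d-k+1$. Since $\|y\|\le R\varrho(y)$, the conditional mean of $z_i^2$ is at most $R^2/(d-T)$. Chebyshev's inequality gives (ii) once $d\ge T+16R^2T^2$. □

We now rescale these functions.

**Lemma 5.3.** Let $\gamma>0$ and $0<\Lambda\le1$, and suppose that
$$T=\big\lfloor\Lambda\gamma^{-q}/(512\ell^2)\big\rfloor\ge1 .$$
There is a smooth random function $G$ with $G(0)=0$ and $\|D^jG\|\le1/2$ for $1\le j\le p+1$, such that, for any method, with probability at least $3/4$, each of its first $T-1$ points satisfies
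$$G(y)\ge-\Lambda,\qquad\|\nabla G(y)\|\ge\gamma. \tag{10}$$
In addition, we can require either (a) $|G|\le\Lambda$ everywhere, or (b) $\|\nabla G\|\ge\gamma$ everywhere.

*Proof.* The hypothesis implies $\gamma\le1$. With $l=8\ell\gamma^{1/p}$, put
$$G(y)=4\gamma l\,[F(y/l)-F(0)].$$
For $2\le j\le p+1$, we have $\|D^jG\|\le4\gamma\ell\, l^{1-j}\le1/2$. Since $q\le2$, we also have $\|\nabla G\|\le4\gamma\ell\sqrt T\le1/2$. Moreover,
$$4\gamma l\cdot16T=512\ell\gamma^qT\le\Lambda .$$
Finally, $T-1$ evaluations of $G$ can be simulated by $T$ evaluations of $F$, the first at the origin. Apply Lemma 5.2. □

### 5.2 Lower Bounds

Both examples have one constraint, variables $x=(t,y)$ with $t\in\mathbb R$, starting point $x_0=0$, and an objective that depends only on $t$. For such a problem, wherever $\nabla C\ne0$,
$$\|Z^T\nabla f\|=|f'(t)|\,\frac{\|\nabla_yC\|}{\|\nabla C\|}. \tag{11}$$

An evaluation of the problem will require one evaluation of $G$, and (10) will imply that (1) fails. By Lemma 5.3, any method then succeeds within $T-1$ evaluations with probability at most $1/4$ on some realization of $G$. Hence
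$$N_p\ge\max\{T,1\}\ge c\Lambda\gamma^{-q}. \tag{12}$$
This conclusion is trivial when $T=0$, so we may assume $T\ge1$.

The first example starts at a feasible point.

**Lemma 5.4.** Assume (8). Then $N_p(\varepsilon,\sigma,\kappa)\ge cS_2$.

*Proof.* Let $\omega=\max\{\sigma,\sqrt\varepsilon\}\le1/2$. Take $G$ of type (a), with $\Lambda=\omega$ and $\gamma=8\omega\varepsilon\le\omega$. Put
$$f=\sin(t/2),\qquad C=G(y)-\omega t .$$
Since $C(0)=0$ and $\|\nabla C\|\ge\omega$, Assumptions (B1)–(B3) hold.

Suppose that a point satisfies both (1) and (10). Then $|C|\le\varepsilon/\omega\le\omega$. Since $|G|\le\omega$, it follows that $|t|\le2$, and so $f'(t)>1/4$. By (11),
$$\|Z^T\nabla f\|>\frac{\gamma}{4\sqrt{\omega^2+\gamma^2}}\ge\sqrt2\,\varepsilon,$$
which contradicts (1). Now (12) gives $N_p\ge c\,\omega^{-1/p}\varepsilon^{-q}$. □

The second example produces the order $\varepsilon^{-4}$. Away from feasibility, the second term of (1) forces $\|\nabla C\|$ to be of order $\varepsilon$. The first term then forces $\|\nabla_yC\|$ to be smaller by another factor $\varepsilon$.

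**Lemma 5.5.** Assume (8). Then $N_p(\varepsilon,\sigma,\kappa)\ge cS_1$.

*Proof.* Suppose first that $\kappa\le8\sqrt\varepsilon$. Since $S_1$ increases with $\kappa$,
$$S_1\le8\sqrt\varepsilon\,(\sigma+\varepsilon^{3/2}/8)^{-q}\le8^{1+q}\sqrt\varepsilon\,\varepsilon^{-q}(\sigma+\sqrt\varepsilon)^{-q}\le512\,S_2,$$
and Lemma 5.4 applies.

Otherwise, $\zeta=8\varepsilon/\kappa\le\kappa/8$. Take $G$ of type (b), with $\Lambda=\kappa/8$ and $\gamma=\sigma+\zeta\varepsilon$. Put
$$f=\sin t,\qquad C=\kappa/2+G(y)+\zeta\cos t .$$
Assumptions (B1) and (B2) hold. So does (B3), because $\|\nabla C\|\ge\|\nabla G\|\ge\gamma$ everywhere.

Suppose that a point satisfies both (1) and (10). Then $C\ge\kappa/4$, so $\|\nabla C\|\le4\varepsilon/\kappa=\zeta/2$. The $t$-component of $\nabla C$ is $-\zeta\sin t$, and hence $|\sin t|\le1/2$. By (11),
$$\|Z^T\nabla f\|\ge\frac{\sqrt3}2\cdot\frac{\gamma}{\zeta/2}\ge\sqrt3\,\varepsilon,$$
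which contradicts (1). Now (12) gives $N_p\ge c\kappa(\sigma+\varepsilon^2/\kappa)^{-q}=cS_1$. □

When $\sigma=0$, the same proof works with $G$ of type (a), and then $|C|\le1$ on all of $\mathbb R^n$. The lower bound of order $\varepsilon^{-4}$ thus holds under (A1)–(A2) with $\Omega=\mathbb R^n$ and all bounds equal to one. So the number of trial steps in Theorem 4.4 has the best possible order.

### 5.3 A Matching Algorithm

The upper bound uses regularized Taylor models of a composite penalty function, in the manner of Refs. 15–16. As in Refs. 7–8, a feasibility phase comes first. Only evaluations are counted, and the subproblems are solved globally. They are convex when $p=1$.

For $M\ge1$, define the Huber function
$$L_M(v)=\begin{cases}4\|v\|^2/\varepsilon,&\|v\|\le M\varepsilon/8,\\ M\|v\|-M^2\varepsilon/16,&\text{otherwise.}\end{cases}$$
It increases with $\|v\|$ and satisfies $0\le L_M(v)\le\min\{M\|v\|,4\|v\|^2/\varepsilon\}$. Its gradient is the projection of $8v/\varepsilon$ onto the ball of radius $M$.

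Let $\theta\in\{0,1\}$, and let $\hat f$ and $\hat C$ be the Taylor polynomials of degree $p$ at $x$. A *$(\theta,M)$-step* moves to $x^+=x+s$, where $s$ minimizes the coercive function
$$\theta\hat f(s)+L_M(\hat C(s))+2M\|s\|^{p+1}.$$
With each step we associate
$$\lambda=\nabla L_M(\hat C(s)),\qquad\nu=(2p+4)M\|s\|^p .$$

**Algorithm 5.1.**

*Step 0.* Set $\kappa_0=\|C(x_0)\|$. If $\kappa_0\le\sqrt\varepsilon$, set $\bar x=x_0$ and go to Step 2.

*Step 1.* From $x_0$, take $(0,1)$-steps until $\|C(x^+)\|\le\sqrt\varepsilon$ or $\nu\le\varepsilon^2/\kappa_0$. Call the last point $\bar x$.

*Step 2.* For $M=1,2,4,\dots$, start from $\bar x$ and take $(1,M)$-steps until $\nu\le\varepsilon/2$. If the last of these steps has $\|\lambda\|<M$, return $x^+$.

The algorithm does not use $\sigma$.

**Lemma 5.6.** Assume (8) and (B1)–(B3). Algorithm 5.1 returns a point satisfying (1) after at most $K(S_1+S_2)$ evaluations.

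*Proof.* By (B1), the Taylor polynomials have errors at most $\|s\|^{p+1}/2$, and their first derivatives have errors at most $\|s\|^p$. Let $E=\theta f+L_M\circ C$. Comparing the model values at $s$ and at $0$ gives
$$E(x)-E(x^+)\ge M\|s\|^{p+1}=cM^{-1/p}\nu^q. \tag{13}$$
Stationarity of the model gives
$$\|\theta\nabla f(x^+)+\nabla C(x^+)\lambda\|\le\nu. \tag{14}$$
From the formula for $\nabla L_M$,
$$\begin{aligned}\|\lambda\|<M&\ \Longrightarrow\ \|C(x^+)-\varepsilon\lambda/8\|\le\|s\|^{p+1}/2,\\ \|\lambda\|=M&\ \Longrightarrow\ \|C(x^+)\|\ge M\varepsilon/8-\|s\|^{p+1}/2.\end{aligned} \tag{15}$$

*The cost of Step 1.* Here $\|C\|$ does not increase, and the total decrease of $E$ is at most $\kappa_0$. Consider a step with $\|C(x^+)\|>\sqrt\varepsilon$.

- If $\|\lambda\|<1$, then (15) gives $\|s\|^{p+1}\ge\sqrt\varepsilon$. By (13), there are at most $\varepsilon^{-1/2}\le S_2$ such steps. None of them ends Step 1, since $\nu\ge\sqrt\varepsilon>\varepsilon^2/\kappa_0$.
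- If $\|\lambda\|=1$, then (14) and (B3) give $\nu\ge\sigma$. Unless the step is the last, also $\nu>\varepsilon^2/\kappa_0$. By (13), there are at most $1+K\kappa_0(\sigma+\varepsilon^2/\kappa_0)^{-q}\le1+KS_1$ such steps.

So Step 1 costs at most $K(S_1+S_2)$. Put $\bar\kappa=\max\{\|C(\bar x)\|,\sqrt\varepsilon\}$. The two cases also show that
$$\text{either}\quad\bar\kappa=\sqrt\varepsilon,\qquad\text{or}\quad\bar\kappa\le\kappa_0\ \text{ and }\ \sigma\le\varepsilon^2/\kappa_0. \tag{16}$$

*The cost of Step 2.* Fix $M$. Since $|f|\le1$, both the total decrease of $E$ and the value of $L_M(C)$ at each iterate are at most
$$2+4\bar\kappa^2/\varepsilon\le6\bar\kappa^2/\varepsilon .$$
By (13), this value of $M$ costs at most $K\bar\kappa^2\varepsilon^{-1-q}M^{1/p}$ steps. At the last of them, $\|s\|^{p+1}\le\varepsilon/12$, and (14) gives $\|\nabla C(x^+)\lambda\|\le2$.

If $\|\lambda\|<M$, then (14) and (15) give, at $x^+$,
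$$\|Z^T\nabla f\|\le\varepsilon/2,\qquad\|\nabla C\,C\|\le\varepsilon/4+\varepsilon/24 .$$
Thus the returned point satisfies (1).

If $\|\lambda\|=M$, then (B3) gives $M\sigma\le2$. Also, $\|C(x^+)\|\ge M\varepsilon/12$ by (15). Hence
$$M^2\varepsilon/36\le L_M(C(x^+))\le6\bar\kappa^2/\varepsilon,$$
and so $M\le15\bar\kappa/\varepsilon$.

The algorithm therefore stops with $M\le34/(\sigma+\varepsilon/\bar\kappa)$. Summing the geometric series, Step 2 costs at most
$$K\bar\kappa^2\varepsilon^{-1-q}(\sigma+\varepsilon/\bar\kappa)^{-1/p}.$$
In the first case of (16), this equals $KS_2$. In the second, it is at most
$$K\kappa_0^{1+q}\varepsilon^{-2q}\le K\kappa_0(\sigma+\varepsilon^2/\kappa_0)^{-q}\le KS_1.\qquad\square$$

We can now state the main result.

**Theorem 5.7.** For each $p\ge1$ there are constants $c_p,K_p>0$ such that, for all $\varepsilon,\sigma,\kappa$ satisfying (8),
$$c_p(S_1+S_2)\le N_p(\varepsilon,\sigma,\kappa)\le K_p(S_1+S_2),$$
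where $S_1+S_2$ is the expression (2). The lower bound holds for problems with a single constraint. The upper bound is attained by a deterministic method that uses derivatives of order at most $p$ and does not know $\sigma$.

*Proof.* Combine Lemmas 5.4, 5.5, and 5.6. □

## 6 Concluding Remarks

The test proposed in Ref. 1 can be met without linear independence, although the algorithm proposed with it may fail to do so. Under (A1)–(A3), the modified algorithm meets it, and with a small enough $\Delta_{\min}$ it does so at the optimal cost of order $\varepsilon^{-4}$.

For $\sigma=0$ and general $p$, Theorem 5.7 gives the order $\varepsilon^{-2(p+1)/p}$ when $\kappa=1$. From a feasible starting point it gives $\varepsilon^{-(2p+3)/(2p)}$. The constraint gradients in Lemmas 5.4 and 5.5 vanish nowhere. Assuming linear independence at every point therefore does not lower these costs unless a quantitative bound is assumed too.

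The dimension of our hard problems grows as $\varepsilon$ decreases, and we have not determined the cost of (1) in fixed dimension. The bound for Step 2 of Algorithm 5.1 uses the fact that $f$ is bounded above as well as below, as in (A2). We do not claim (2) for objectives that are only bounded below.
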